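# Syndrome measurement can eliminate the error threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum code is usually tested against Pauli noise, in the expectation that measuring its syndromes reduces other weak noise to that case. Kim recently compared this procedure with optimal recovery, and asked whether the threshold after syndrome measurement is rigorously related to that of the Pauli-twirled noise. Here we show that neither the twirled nor the optimal threshold gives a positive lower bound on it. We construct one family of qubit CSS codes, with unbounded check weights, that corrects independent Pauli noise of strength 1%. Under optimal recovery it corrects all sufficiently weak independent, identically distributed noise. Yet for every weak, non-unitary, phase-covariant channel with a non-zero rotation angle, measuring the syndromes asymptotically dephases the logical qubit, whatever recovery follows. An example is relaxation with an arbitrarily small frequency offset. The Pauli strength can be raised to 10% if countably many angles are excluded. As consequences, the ratio of the thresholds is unbounded among LDPC families, and the weak-noise recoverable phase of mismatched Petz recovery can collapse onto the Bayes-optimal line.

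---

***Introduction —*** Thresholds of stabiliser codes are mostly computed for Pauli noise [1]. The usual justification is that syndrome measurement discretises errors and suppresses their coherence [2, 3]. One therefore expects that a code with a Pauli threshold also has a threshold, perhaps a different one, against any weak single-qubit noise.

Measuring syndromes is only one way to begin a recovery [4]. Kim [5] studied the threshold $p^{\rm opt}_{\rm th}$ optimised over all recovery channels, and showed that the Petz recovery scheme attains it. If the noise $\mathcal E$ must first be followed by the syndrome measurement $\mathcal M$, the best threshold $p^{\rm meas}_{\rm th}$ obeys

$$p^{\rm meas}_{\rm th}\le p^{\rm opt}_{\rm th} \tag{1}$$

[5, Proposition 1]. That work does not say how large the gap can be. It also asks for a rigorous bound between $p^{\rm meas}_{\rm th}$ and the threshold $p^{\rm twirl}_{\rm th}$ of the Pauli-twirled noise $\tilde{\mathcal E}$.

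Previous results make such a bound plausible. For the surface code under rotations, Behrends and Béri numerically found maximum-likelihood thresholds above the twirled ones [6]. Coherent errors can lower circuit-level thresholds in simulations [7], but positive coherent-error thresholds with syndrome decoding have now been proved for classes of topological and low-density parity-check (LDPC) codes [8, 9]. The closest negative result that we know is due to Pato, Staples and Brown [10], who use the addition of rotation angles in Shor-type codes to defeat minimum-weight decoding. Their result concerns that decoder, and their family with a vanishing coherent threshold has no stochastic threshold either.

In this work we construct codes for which

$$p^{\rm meas}_{\rm th}=0,\qquad p^{\rm twirl}_{\rm th}>0,\qquad p^{\rm opt}_{\rm th}>0 .$$

The codes are chosen before the noise. The recovery that follows the measurement may be any quantum channel and may know the noise exactly.

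We first state the result and its consequences for thresholds. We then give the construction, which rests on tuning the phase of a weight enumerator to exponential precision. Finally, we apply it to the phase diagram of non-optimal recovery. The longer proofs are in the Supplemental Material (SM).

***Thresholds with and without syndrome measurement —*** All our codes store one logical qubit. A CSS code is specified by a linear space $V\subset\mathbb F_2^N$ and a vector $x\notin V$, with

$$|\bar u\rangle=|V|^{-1/2}\sum_{v\in V}|v+ux\rangle,\qquad u\in\{0,1\},\qquad \bar X=X^x .$$

The same single-qubit channel $\mathcal E$ acts independently on each qubit. Encoding, measurement and recovery are ideal. The measurement is $\mathcal M=\mathcal M_Z\mathcal M_X$, where $\mathcal M_X[\cdot]=\mathbb E_{v\in V}X^v(\cdot)X^v$ and $\mathcal M_Z$ is the corresponding average over $Z$-type stabilisers. The syndrome can still be read from the output.

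Following Ref. [5], $F_{\rm e}$ is the square-root entanglement fidelity and $F^{\rm opt}_{\rm e}$ is its maximum over recovery channels. For a code family and noise $\mathcal E^{(p)}$, the thresholds $p^{\rm opt}_{\rm th}$, $p^{\rm meas}_{\rm th}$ and $p^{\rm twirl}_{\rm th}$ are the suprema of those $p$ for which $F^{\rm opt}_{\rm e}(\mathcal E)$, $F^{\rm opt}_{\rm e}(\mathcal{ME})$ and $F^{\rm opt}_{\rm e}(\tilde{\mathcal E})$, respectively, tend to one. The *strength* of a Pauli channel is $\max(p_X+p_Y,\,p_Z+p_Y)$.

**Definition 1** (Detuned channel). A qubit channel is *phase-covariant* if it maps diagonal matrices to diagonal matrices and

$$\mathcal E(|0\rangle\langle1|)=\lambda|0\rangle\langle 1|,\qquad \lambda=|\lambda|e^{i\phi}.$$

We call it *detuned* if, in addition, $\operatorname{Re}\lambda\ge0.9$, $|\lambda|<1$ and $\lambda\notin\mathbb R$.

For example, consider a qubit with any relaxation time $T_1$, a finite coherence time $T_2$ and a frequency offset $\Omega\ne0$. Idling for time $t$ gives $\lambda=e^{i\Omega t-t/T_2}$, which is detuned for all small $t>0$.

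**Theorem 1** (Syndrome measurement can eliminate the threshold). *For each $q\in\{1/100,\,1/10\}$ there are a family of qubit CSS codes $(\mathcal C_k)_k$ and an open set $\mathcal O_q$ of single-qubit channels with the following properties as $k\to\infty$.*

*(a) One syndrome decoder has vanishing failure probability, uniformly over Pauli channels of strength at most $q$.*

*(b) If $\|\mathcal E-\mathrm{id}\|_\diamond\le q/2$, then $F^{\rm opt}_{\rm e}(\mathcal E)\to1$ and $F^{\rm opt}_{\rm e}(\tilde{\mathcal E})\to1$.*

*(c) If $\mathcal E\in\mathcal O_q$, then*

$$\limsup_{k\to\infty}F^{\rm opt}_{\rm e}(\mathcal{ME})^2\le\tfrac12 . \tag{2}$$

*Moreover:*

*(i) $\mathcal O_{1/100}$ contains every detuned channel, and every phase-covariant channel with $|\lambda|\le0.95$.*

*(ii) $\mathcal O_{1/10}$ contains every detuned channel for which $e^{i\phi}$ is transcendental or $|\phi|\le10^{-22}$.*

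*(iii) Both sets contain the unitary $Z$ rotations by an open dense set of angles.*

The value $1/2$ in Eq. (2) is what one obtains by measuring the logical qubit and storing the outcome classically. Part (ii) omits only countably many angles, and they do not accumulate at zero. The corresponding codes tolerate depolarising noise with total error probability 15%.

To turn this into a statement about thresholds, we use the uncertain rotations of Ref. [5, Proposition 4], taken about the $Z$ axis. Let $\mathcal E^{(p)}$ apply $e^{i\theta Z}$, where $\theta$ is Gaussian with mean $p/2$ and variance $p/2$. Then

$$\lambda=e^{-p+ip}. \tag{3}$$

**Corollary 1** (Separation of thresholds). *For the codes with $q=1/100$ and the noise (3),*

$$p^{\rm meas}_{\rm th}=0,\qquad p^{\rm twirl}_{\rm th}\ge0.02,\qquad p^{\rm opt}_{\rm th}\ge 0.02 .$$

*Proof.* The channel is detuned for $0<p\le0.1$, and $|\lambda|\le0.95$ for $p\ge0.1$. Hence Eq. (2) holds for every $p>0$. Twirling gives phase flips with probability $(1-e^{-p}\cos p)/2$, while undoing the mean rotation gives probability $(1-e^{-p})/2$. Both are at most $1/100$ for $p\le0.02$. ∎

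The checks of these codes have unbounded weight. Bounding the weight does not rescue a relation between the thresholds, unless the relation is allowed to depend on that bound.

**Corollary 2** (Unbounded ratio for LDPC codes). *For every $\varepsilon>0$ there is an LDPC family of qubit CSS codes, with check weights depending on $\varepsilon$, such that under the noise (3) we have $p^{\rm meas}_{\rm th}\le\varepsilon$ and $p^{\rm twirl}_{\rm th},\,p^{\rm opt}_{\rm th}\ge0.02$.*

The proof is in SM Sec. V.

***Construction of the codes —*** We track how much logical coherence survives the measurement of the $X$-type syndromes.

**Definition 2** (Residual coherence). For a code $\mathcal C$, let $\mathcal N_{\mathcal C}$ be the encoding followed by $\mathcal E^{\otimes N}$ and $\mathcal M_X$. The residual coherence is

$$\kappa(\mathcal C)=\big\|\mathcal N_{\mathcal C}(|0\rangle\langle1|)\big\|_1\in[0,1].$$

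We combine codes in two ways. Their *bit repetition* has $|\bar u\rangle=\bigotimes_i|\bar u\rangle_i$, and their *phase repetition* has $|\bar\pm\rangle=\bigotimes_i|\bar\pm\rangle_i$. Both are again CSS codes. The Shor code $\mathrm{Sh}(\ell,n)$ [11] is the phase repetition of $n$ blocks, each a bit repetition of $\ell$ qubits.

**Proposition 1.** *For every channel $\mathcal E$,*

$$F^{\rm opt}_{\rm e}(\mathcal{ME})^2\le(1+\kappa)/2 . \tag{4}$$

*Bit repetition gives $\kappa=\prod_i\kappa_i$, and phase repetition gives $\kappa\le2\sum_i\kappa_i$. Under Pauli noise of strength at most $q<1/2$, majority decoding of $\mathrm{Sh}(\ell,n)$ fails with probability at most*

$$n(1-\beta^2)^{\ell/2}+\exp(-n\beta^{2\ell}/2),\qquad \beta=1-2q . \tag{5}$$

The proof is in SM Sec. I.

Equation (5) indicates what is needed. Under Pauli noise, a block of length $\ell$ retains a bias of at least $\beta^\ell$ in $\bar X$, which exponentially many blocks can amplify. Under phase-covariant noise the bias is $\operatorname{Re}\lambda^\ell$ instead. It vanishes at the resonances $\ell\phi\in\pi/2+\pi\mathbb Z$ (compare Ref. [10]). A typical $\phi$, however, does not come exponentially close to a resonance. We therefore need blocks whose phase can be tuned much more finely.

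**Definition 3** (Frame). A frame of length $m$ is an affine subspace $A\subseteq\mathbb F_2^m$. Its amplitude is

$$W_A=\mathbb E_{y\in A}\exp\Big(i\phi\sum_{j=1}^m(-1)^{y_j}\Big).$$

If $W_A\neq0$, its *angle* is $\arg W_A$ modulo $\pi$. We say that $\phi$ *admits precision* $\delta$ if, for all large $m$, every point of $\mathbb R/\pi\mathbb Z$ is within $\delta^m$ of the angle of a frame of length at most $m$.

**Theorem 2** (Tuning the angle). *If $0<|\tan\phi|\le1/2$, then $\phi$ admits every precision $\delta>|\tan\phi|^{1/12}$. If $e^{i\phi}$ is transcendental, then $\phi$ admits every precision $\delta>0$.*

The proof is in SM Sec. II. Exponentially precise gadgets are familiar from the complexity of partition functions [12], where the rate may depend on the coupling. Here it is essential that the rate does not deteriorate as $\phi\to0$.

The average over $y$ has to be carried out by the syndrome measurement itself. We arrange this by copying $y$ into auxiliary codes, which we call *sinks*. The environment learns the logical bit of a sink, while the syndrome does not.

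**Proposition 2** (Sinks). *For every detuned channel and every $\varepsilon>0$, there are a CSS code, with logical operator $\tilde X$, and a state $\omega$ such that the channel $\mathcal N$ of this code is within $\varepsilon$ in diamond norm of*

$$|u\rangle\langle v|\longmapsto\langle v|u\rangle\,\tilde X^u\omega\tilde X^u . \tag{6}$$

*Under Pauli noise of strength at most $1/10$, majority decoding corrects its logical bit flips except with probability at most $\varepsilon$.*

The proof is in SM Sec. III. The tunable block is then

$$|\bar u\rangle=|A|^{-1/2}\sum_{y\in A}|u\rangle^{\otimes\ell}\,|y+u\mathbf 1\rangle\,|\tilde y\rangle , \tag{7}$$

where $|\tilde y\rangle$ stores each bit of $y$ in its own sink. The noise makes $y$ classical and attaches a $y$-dependent phase to the logical qubit. An unrestricted recovery could remove that phase. Measuring the $X$-type checks instead randomises $y$ within $A$, leaving only the average $W_A$.

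Call a CSS code *$q$-good* if one syndrome decoder fails with probability at most $1/100$ for all Pauli channels of strength at most $q$. Tuning the block (7) to resonance gives the following.

**Proposition 3.** *For each channel listed in Theorem 1(i) or (ii), with the corresponding $q$, some $q$-good code has $\kappa<0.6$. For both values of $q$, the same holds for $Z$ rotations by a dense set of angles.*

The proof is in SM Sec. IV. The code in Proposition 3 depends on the channel. The last step removes this dependence.

*Proof of Theorem 1.* Enumerate all $q$-good codes as $\mathcal B_1,\mathcal B_2,\dots$, and set

$$\mathcal O_q=\{\mathcal E:\ \kappa(\mathcal B_j)<0.6\text{ for some }j\}.$$

This set is open because each $\kappa(\mathcal B_j)$ is continuous in $\mathcal E$. Proposition 3 then gives (i)–(iii).

Put $n=\lceil1.5^k\rceil$. Let $\mathcal S_{j,k}$ be $\mathrm{Sh}(k,n)$ with each of its qubits encoded in $\mathcal B_j$. Let $\mathcal C_k$ be the bit repetition of $\mathcal S_{1,k},\dots,\mathcal S_{k,k}$.

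For (a), decode every copy of every $\mathcal B_j$. This leaves independent logical Pauli errors of strength at most $1/100$. Then decode each $\mathcal S_{j,k}$. By Eq. (5), the total failure probability is at most

$$k\big[n\,(0.2)^k+\exp(-n\,(0.96)^k/2)\big]\to0 .$$

For (c), suppose that $\kappa(\mathcal B_j)<0.6$. For $k\ge j$, Proposition 1 gives

$$\kappa(\mathcal C_k)\le\kappa(\mathcal S_{j,k})\le2n\,(0.6)^k\le4\,(0.9)^k, \tag{8}$$

and Eq. (4) applies.

For (b), twirling does not increase the distance from the identity, so (a) covers $\tilde{\mathcal E}$. For $\mathcal E$ itself, we use the standard device of adding noise to make a map completely positive [13]. Let $\mathcal D$ be the depolarising channel with $p_X=p_Y=p_Z=q/2$, and put $\mathcal G=\mathcal D\mathcal E^{-1}$. This map preserves trace and Hermiticity, and the Neumann series gives $\|\mathcal G-\mathcal D\|_\diamond\le q$.

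The difference of the two normalised Choi matrices is traceless, so its eigenvalues are at least $-q/2$. The Choi state of $\mathcal D$ has least eigenvalue $q/2$. Hence $\mathcal G$ is a channel. Applying it to every qubit turns $\mathcal E$ into $\mathcal D$, which is corrected by (a). ∎

***Non-optimal quantum recovery problems —*** Ref. [5] also considers a teacher who applies $\mathcal E^{(p_*)}$ and a student who uses the Petz recovery designed for $\mathcal E^{(p_{\rm s})}$. Its Proposition 6 says that if recovery fails on the Bayes-optimal line $p_{\rm s}=p_*$, then it fails for every $p_{\rm s}$ at that $p_*$. One might hope for a complementary statement, that success on the line persists nearby. There is no such statement for general CSS codes.

**Corollary 3** (Collapse of the phase diagram). *Take the codes with $q=1/100$ and the noise (3), and let $0<p_{\rm s},p_*\le0.02$. The student's fidelity tends to one if $p_{\rm s}=p_*$. Otherwise $\limsup_kF_{\rm e}^2\le1/2$.*

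*Proof.* On the line, $F^{\rm opt}_{\rm e}\to1$ by the proof of Corollary 1, and $F^{\rm Petz}_{\rm e}\ge(F_{\rm e}^{\rm opt})^2$ [14].

Off the line, write $\mathcal E^{(p_{\rm s})}$ as a phase-flip channel followed by a rotation. Its Petz map first undoes the rotation and then applies the Petz map of the phase-flip channel. The latter begins with syndrome measurement [5, Proposition 3]. The channel preceding this measurement has $\lambda=e^{-p_*+i(p_*-p_{\rm s})}$, which is detuned. Equation (2) applies. ∎

***Discussion and Outlook —*** The inequality (1) cannot be supplemented by a positive lower bound in terms of the optimal and twirled thresholds. It can also be an equality for the noise (3). On stabiliser codes of constant excitation number [15], the mean rotation is a global phase, so measuring syndromes costs nothing.

For our codes, the loss is easy to prevent before the measurement. The single-qubit channel $\mathcal G$ suffices, and so does Pauli twirling as used in randomised compiling [16]. Such preprocessing can therefore decide whether a threshold exists at all.

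The codes are extremely large and highly degenerate, and we do not propose them for use. Several questions remain.

1. For exactly unitary rotations, we obtain failure on an open dense set of angles. Can it occur at every small non-zero angle?
2. Amplitude damping without a frequency offset has real $\lambda$, and our weak-noise result does not cover it. Does a Pauli threshold imply $p^{\rm meas}_{\rm th}>0$ in that case?
3. What is the smallest possible $p^{\rm meas}_{\rm th}$ at a given Pauli threshold and a given check weight?

---

# Supplemental Material

## I. PROOF OF PROPOSITION 1: RESIDUAL COHERENCE AND REPETITION

Channels contract the trace norm of arbitrary operators. For any completely positive map $\Phi$, a Kraus decomposition and the Cauchy–Schwarz inequality also give

$$\|\Phi(|\psi\rangle\langle\psi'|)\|_1\le\sqrt{\operatorname{tr}\Phi(|\psi\rangle\langle\psi|)\,\operatorname{tr}\Phi(|\psi'\rangle\langle\psi'|)} . \tag{S1}$$

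*Fidelity.* For any recovery $\mathcal R$,

$$F_{\rm e}^2=\tfrac14\sum_{u,v}\langle\bar u|\,\mathcal R\mathcal M_Z\mathcal N_{\mathcal C}(|u\rangle\langle v|)\,|\bar v\rangle .$$

The two diagonal terms are at most $1$, and the other two have modulus at most $\kappa$. This proves Eq. (4).

*Bit repetition.* No new $X$-type stabiliser is added. Thus $\mathcal N(|0\rangle\langle1|)=\bigotimes_iK_i$, where $K_i=\mathcal N_i(|0\rangle\langle1|)$, and the trace norms multiply.

*Phase repetition.* Define

$$G_{i,\pm}=\mathcal N_i(|\pm\rangle\langle\pm|),\qquad H_{i,\pm}=\mathcal N_i(|\pm\rangle\langle\mp|).$$

These have trace norm at most one, and

$$G_{i,+}-G_{i,-}=K_i+K_i^\dagger,\qquad H_{i,+}-H_{i,-}=K_i^\dagger-K_i . \tag{S2}$$

Before the new checks $\bar X_i\bar X_j$ are measured, the image of $|0\rangle\langle1|$ is

$$\tfrac12\sum_\pm\pm\Big(\bigotimes_iG_{i,\pm}-\bigotimes_iH_{i,\pm}\Big).$$

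Changing one tensor factor at a time and using Eq. (S2) bounds its trace norm by $2\sum_i\kappa_i$. Measuring the new checks cannot increase it.

We will also need the exact result of that measurement. For an operator $O$ on block $i$, write $O^{\rm e}=(O+\bar X_iO\bar X_i)/2$ and $O^{\rm o}=(O-\bar X_iO\bar X_i)/2$ for its even and odd parts. Neither has larger trace norm than $O$. Averaging over the group generated by the $\bar X_i\bar X_j$ keeps a product of such parts exactly when all have the same parity, so

$$\bigotimes_iO_i\longmapsto\bigotimes_iO_i^{\rm e}+\bigotimes_iO_i^{\rm o}. \tag{S3}$$

Consequently,

$$\mathcal N(|0\rangle\langle1|)=\tfrac12\sum_{\sigma\in\{\rm e,o\}}\sum_\pm\pm\Big(\bigotimes_iG^\sigma_{i,\pm}-\bigotimes_iH^\sigma_{i,\pm}\Big). \tag{S4}$$

*Majority decoding.* Suppose that a logical operator of $X$ or $Z$ type has $n$ disjoint representatives, each of weight at most $\ell$. The Pauli error anticommutes with them independently, each with probability at most $(1-\beta^\ell)/2$. The syndrome determines these $n$ bits up to a common flip. By the Chernoff bound, choosing the lighter pattern is wrong with probability at most

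$$(1-\beta^{2\ell})^{n/2}\le\exp(-n\beta^{2\ell}/2). \tag{S5}$$

The syndrome, together with the commutation of the error with $\bar X$ and $\bar Z$, determines the error up to a stabiliser. In $\mathrm{Sh}(\ell,n)$, the operator $\bar X$ has $n$ disjoint representatives of weight $\ell$. The operator $\bar Z$ is the product of the $n$ block operators $\bar Z_i$, each with $\ell$ representatives of weight one. Equation (S5) and a union bound give Eq. (5). ∎

## II. PROOF OF THEOREM 2: TUNING THE ANGLE OF A FRAME

### A. Operations on frames

The product $A\times A'$ adds lengths and angles. The complement $A+\mathbf 1$ reverses the angle.

There is a third operation. Take frames $A_1,\dots,A_L$ whose angles have finite tangents $t_1,\dots,t_L$. Take also a linear code $D\subseteq\mathbb F_2^L$ and a character $\chi:D\to\{\pm1\}$. Put

$$B=\{z\in\mathbb F_2^L:\ (-1)^{c\cdot z}=\chi(c)\text{ for all }c\in D\},$$

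$$A=\{(y_1+z_1\mathbf 1,\dots,y_L+z_L\mathbf 1):\ z\in B,\ y_j\in A_j\}.$$

Then $A$ is a frame whose length is the sum of the lengths of the $A_j$. An affine map sends a uniform distribution to the uniform distribution on its image. Also, $\mathbb E_{z\in B}(-1)^{c\cdot z}$ equals $\chi(c)$ for $c\in D$ and vanishes otherwise. Therefore

$$W_A=\mathbb E_{z\in B}\prod_j\operatorname{Re}W_{A_j}\big(1+(-1)^{z_j}it_j\big)=\Big(\prod_j\operatorname{Re}W_{A_j}\Big)\sum_{c\in D}\chi(c)\prod_{j:c_j=1}it_j . \tag{S6}$$

The prefactor is real and non-zero, so it does not affect the angle.

### B. Exponential precision at linear length

**Lemma.** *Suppose that a frame of length $h$ has angle $\psi$, with $0<t:=|\tan\psi|\le1/2$. Then $\phi$ admits every precision $\delta>t^{1/(12h)}$.*

*Proof.* Complementing if necessary, assume $\tan\psi=t$. Call this the base frame.

*A finite table.* Apply Eq. (S6) to an odd number $L$ of base frames, with $D=\{0,\mathbf 1\}$. The resulting angle is $\pm\arctan t^L$, which is non-zero and arbitrarily small. Taking products shows that angles of frames are dense.

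We may therefore fix a finite table of frames whose tangents lie in $[-1,1]$ and approximate every point of that interval within $t^{2000}$. Let $C_0$ be their total length.

*One refinement step.* We claim that, for all large integers $k$ and every $|\alpha|\le t^{26k}$, some frame of length at most $113kh$ has angle within $t^{36k-2}$ of $\alpha$.

Put $J=\lceil k/200\rceil$ and $e_j=26k+2000j$ for $0\le j<J$. These are even integers in $[26k,36k)$. Greedy expansion gives table tangents $\tau_j$ with

$$\Big|\alpha-\sum_{j<J}\tau_jt^{e_j}\Big|\le t^{26k+2000J}\le t^{36k}. \tag{S7}$$

Indeed, a remainder of modulus at most $t^{e_j}$ is reduced to at most $t^{e_j+2000}$ by a suitable choice of $\tau_j$.

We realise all these terms on the same coordinates. As in the locally dense codes of Ref. [17], we pack many light words into a short block while keeping their sums heavy. Choose $v_0,\dots,v_{J-1}\in\mathbb F_2^{100k}$ with independent entries, each equal to one with probability $1/4$. A single vector has expected weight $25k$. A sum of $r\ge2$ of them has expected weight $50k(1-2^{-r})\ge37.5k$.

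By Hoeffding's inequality, each such weight deviates from its mean by more than $k/2$ with probability at most $2e^{-k/200}$. For large $k$ we have $2^{J+1}e^{-k/200}<1$. Hence there is a choice with

$$24k\le|v_j|\le26k,\qquad\Big|\sum_{j\in S}v_j\Big|\ge37k\quad\text{whenever }|S|\ge2 .$$

Append $12k$ coordinates, and use them to pad each $v_j$ to weight exactly $e_j$. Assign a base frame to each of these $112k$ coordinates. Then append one coordinate for each table frame, and give word $j$ a single further one at the entry $\tau_j$.

The resulting words $c_j$ are linearly independent. Let $D$ be their span, and define $\chi(c_j)=(-1)^{e_j/2}$. In the sum in Eq. (S6), the zero word contributes $1$ and $c_j$ contributes $i\tau_jt^{e_j}$. Since every tangent has modulus at most one, all other words together contribute at most $2^Jt^{37k}\le t^{36k}$ in modulus.

By Eq. (S7), the sum is $1+i\alpha+\zeta$ with $|\zeta|\le2t^{36k}$. Its argument differs from $\alpha$ by at most

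$$|\alpha|^3+\arcsin|\zeta|\le4t^{36k}\le t^{36k-2}.$$

The length is $112kh+C_0\le113kh$ for large $k$. This proves the claim.

*Iteration.* Let $\Lambda(d)$ be the least length that suffices to approximate every angle within $t^d$. It is finite by density and compactness, and it is non-decreasing. Correcting an approximation by taking its product with a frame from the claim gives

$$\Lambda(36k-2)\le\Lambda(26k)+113kh .$$

It follows by induction that $\Lambda(d)\le12hd+C$ for some constant $C$. To see this, choose $C$ to cover a sufficiently long initial range of $d$. For larger $d$, put $k=\lceil(d+2)/36\rceil$. Then $26k<d\le36k-2$ and $12d\ge432k-444\ge425k$, so

$$\Lambda(d)\le12h\cdot26k+C+113kh=425kh+C\le12hd+C .$$

Length $m$ therefore gives accuracy $t^{\lfloor(m-C)/(12h)\rfloor}$, which is below $\delta^m$ for large $m$. ∎

The frame $\{0\}\subset\mathbb F_2$ has length one and angle $\phi$. This proves the first statement of Theorem 2.

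### C. Transcendental $e^{i\phi}$

Write $W_A=P_A(e^{i\phi})$, where $P_A$ is a non-zero Laurent polynomial with rational coefficients. The angle $\alpha$ of $A$ satisfies $e^{2i\alpha}=P_A(z)/P_A(z^{-1})$ at $z=e^{i\phi}$.

Fix $0<\epsilon<1/8$. By the first statement, some auxiliary angle $\phi'$ admits precision $\epsilon$. For large $m$, frames of length at most $m$ then have at least $\epsilon^{-m}$ distinct angles at $\phi'$. They therefore define at least $\epsilon^{-m}$ distinct rational functions $P_A(z)/P_A(z^{-1})$.

At a transcendental $z=e^{i\phi}$, no amplitude vanishes, and these functions take distinct values. By the pigeonhole principle, two of the frames have angles differing by a non-zero amount of at most $\pi\epsilon^m$. The product of one with the complement of the other has length $h\le2m$ and tangent of modulus $0<t\le4\epsilon^m$.

Thus $t^{1/(12h)}\le(4\epsilon)^{1/24}$. Since $\epsilon$ can be arbitrarily small, the Lemma proves the second statement. ∎

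## III. PROOF OF PROPOSITION 2: SINKS

Write $\lambda=a+ib$, $\mathcal E(I)=I+\gamma Z$ and $\mathcal E(Z)=\eta Z$. For a bare qubit, the operators of Sec. I are

$$\begin{aligned}
G^{\rm e}_\pm&=\tfrac12(I\pm aX),&\qquad G^{\rm o}_\pm&=\tfrac12(\gamma Z\mp bY),\\
H^{\rm e}_\pm&=\mp\tfrac i2bX,& H^{\rm o}_\pm&=\tfrac12Z(\eta I\mp aX).
\end{aligned} \tag{S8}$$

Put $\nu=\sqrt{\gamma^2+b^2}$ and $\mu=\sqrt{1-a^2}$. Both $G^{\rm o}_\pm$ and $H^{\rm e}_\pm$ have trace norm at most $\nu$.

We first check that $\nu<\mu$. Let $f_u=\langle u|\mathcal E(|u\rangle\langle u|)|u\rangle$, so that $\gamma=f_0-f_1$. Positivity of the Choi matrix gives $|\lambda|^2\le f_0f_1\le1-|\gamma|$. Together with $0<|\lambda|<1$, this implies $|\lambda|^2+\gamma^2<1$, which is the required inequality.

Now take the phase repetition of an even number $s$ of bare qubits, with logical operator $X_1$. Let $\rho_u=\mathcal N(|u\rangle\langle u|)$ and $K=\mathcal N(|0\rangle\langle1|)$. By Eq. (S3),

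$$\rho_u=\tfrac12\sum_{\sigma,\pm}\big[(G_\pm^\sigma)^{\otimes s}+(-1)^u(H^\sigma_\pm)^{\otimes s}\big].$$

Conjugation by $X_1$ reverses the sign of the odd terms. Hence

$$\|\rho_1-X_1\rho_0X_1\|_1=\Big\|\sum_\pm\big[(G^{\rm o}_\pm)^{\otimes s}-(H^{\rm e}_\pm)^{\otimes s}\big]\Big\|_1\le4\nu^s . \tag{S9}$$

Let $\Pi$ project onto the $X$-basis strings with exactly $s/2$ minus signs. It is a sum of syndrome projectors, so it commutes with $K$. By Eq. (S8), neither $(G^{\rm e}_\pm)^{\otimes s}\Pi$ nor $(H^{\rm o}_\pm)^{\otimes s}\Pi$ depends on the sign. These terms cancel in Eq. (S4), leaving $\|K\Pi\|_1\le2\nu^s$.

Odd terms have zero trace against $\Pi$, so

$$\tfrac12\operatorname{tr}\Pi(\rho_0+\rho_1)=\binom s{s/2}2^{-s}\mu^s\ge\frac{\mu^s}{s+1}.$$

Applying Eq. (S1) on the complement of $\Pi$, and bounding the geometric mean by the arithmetic mean, we obtain

$$\|K\|_1\le1-\frac{\mu^s}{s+1}+2\nu^s . \tag{S10}$$

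Choose $\xi$ with $\nu<\xi<\mu$. The sink is the bit repetition of $R=\lceil\xi^{-s}\rceil$ such blocks. Its logical operator is $\tilde X=X_1^{\otimes R}$, and we take $\omega=\rho_0^{\otimes R}$.

The diamond norm of a map on a qubit is at most the sum of the trace norms of its values on the four matrix units. By Eqs. (S9) and (S10), the distance from the channel (6) is therefore at most

$$4R\nu^s+2\exp\Big(-\frac{R\mu^s}{s+1}+2R\nu^s\Big),$$

which tends to zero as $s\to\infty$.

Finally, the logical $Z$ operator of the sink has $R$ disjoint representatives of weight $s$. By Eq. (S5), majority decoding of its bit flips fails with probability at most $\exp(-R\,(0.64)^s/2)$. This also tends to zero, because $\xi<\mu\le\sqrt{0.19}<0.64$. ∎

## IV. PROOF OF PROPOSITION 3: A SEPARATING CODE FOR EACH CHANNEL

### A. Parameters

Let $\mathcal E$ be a detuned channel listed in Theorem 1(i) or (ii). Then $0<|\tan\phi|<\sqrt{0.19}/0.9<1/2$. For a large integer $m$, choose the following parameters.

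| $q$ | $\beta$ | $\ell$ | $n$ | $\delta$ |
|---|---|---|---|---|
| $1/100$ | $0.98$ | $\lceil m/10\rceil$ | $\lceil1.05^m\rceil$ | $0.945$ |
| $1/10$ | $0.8$ | $8m$ | $57^m$ | $1/58$ |

By Theorem 2, $\phi$ admits precision $\delta$. Here we use $2^{-1/12}<0.945$ in the first row. In the second, we use either transcendence or $\tan(10^{-22})<58^{-12}$.

As $m\to\infty$,

$$n\delta^m\to0,\qquad n\beta^{2(\ell+m)}\to\infty,\qquad n(1-\beta^2)^{\ell/2}\to0 . \tag{S11}$$

To three decimal places, the bases of these exponentials are $0.992,\ 1.004,\ 0.893$ in the first row, and $0.983,\ 1.027,\ 0.957$ in the second.

Choose a frame $A=y_0+V_A$, with $V_A$ linear, of length at most $m$ and with angle within $\delta^m$ of $\pi/2-\ell\phi$. Since $|W_A|\le1$,

$$|\operatorname{Re}(e^{i\ell\phi}W_A)|\le\delta^m . \tag{S12}$$

Let $\mathcal B'$ be the phase repetition of $n$ blocks of the form (7) and one additional sink. Because $A$ is affine, $\mathcal B'$ is a CSS code shifted by a fixed $X$-type Pauli operator. Section I applies unchanged to such codes. We remove the shift in subsection C.

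### B. Residual coherence

First replace the channel of every sink by the ideal channel (6). There are at most $mn+1$ sinks. For fixed $m$, Proposition 2 lets us make the resulting change in $\kappa$ arbitrarily small.

Consider one block (7), and write $m'\le m$ for the length of $A$. Its logical $\bar X$ flips the first $\ell+m'$ qubits. Its $X$-type stabilisers are generated by those of its sinks and by $X^v\otimes\tilde X^v$ for $v\in V_A$.

The ideal sinks remove all terms that are off-diagonal in $y$. Before the remaining checks are measured, the image of $|0\rangle\langle1|$ is thus

$$\mathbb E_{y\in A}\ \lambda^{\ell+m'-|y|}\,\bar\lambda^{|y|}\,O_y,$$

where

$$O_y=|0^\ell,y\rangle\langle1^\ell,y+\mathbf 1|\otimes\tilde X^y\omega^{\otimes m'}\tilde X^y .$$

Conjugation by $X^v\otimes\tilde X^v$ sends $O_y$ to $O_{y+v}$. After averaging over $v$, the image is

$$K=wO,\qquad O=\mathbb E_{y\in A}O_y,\qquad w=|\lambda|^{\ell+m'}e^{i\ell\phi}W_A .$$

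Here $\|O\|_1\le1$ and $\bar XO\bar X=O^\dagger$. Equation (S2) now gives

$$G^{\rm e}_+-G^{\rm e}_-=(\operatorname{Re}w)(O+O^\dagger),\qquad H^{\rm o}_+-H^{\rm o}_-=(\operatorname{Re}w)(O^\dagger-O). \tag{S13}$$

By Eq. (S12), both have trace norm at most $2\delta^m$.

For the additional ideal sink, $G_\pm=\omega^{\rm e}$ and $H_\pm=\omega^{\rm o}$, independently of the sign. In particular, its $G^{\rm o}_\pm$ and $H^{\rm e}_\pm$ vanish. Equation (S4) for $\mathcal B'$ reduces to

$$\tfrac12\,\omega^{\rm e}\otimes\big[(G^{\rm e}_+)^{\otimes n}-(G^{\rm e}_-)^{\otimes n}\big]-\tfrac12\,\omega^{\rm o}\otimes\big[(H^{\rm o}_+)^{\otimes n}-(H^{\rm o}_-)^{\otimes n}\big].$$

Changing one factor at a time bounds its trace norm by $2n\delta^m$. Restoring the actual sinks, each of accuracy $\varepsilon$, gives

$$\kappa(\mathcal B')\le2n\delta^m+(mn+1)\varepsilon . \tag{S14}$$

### C. Removing the shift and decoding Pauli noise

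Write $\mathcal B'=X^{y_*}\mathcal B_0$, where $\mathcal B_0$ is built from $V_A$ in place of $A$. The vector $y_*$ is supported on the frame qubits and their sinks. Add $L$ qubits, and define $\mathcal B$ by

$$|\bar u\rangle_{\mathcal B}=\tfrac1{\sqrt2}\big(|\bar u\rangle_{\mathcal B_0}|0^L\rangle+|\bar u\rangle_{\mathcal B'}|1^L\rangle\big).$$

This is a CSS code with no shift. Its $X$-type stabilisers include those shared by $\mathcal B_0$ and $\mathcal B'$, and omitting the one further check can only increase the residual coherence. The noise suppresses the two cross terms by $|\lambda|^L$. Hence

$$\kappa(\mathcal B)\le\tfrac12+\tfrac12\kappa(\mathcal B')+|\lambda|^L . \tag{S15}$$

The logical $X$ operator of $\mathcal B$ has $n$ disjoint representatives of weight at most $\ell+m$. Its logical $Z$ operator is the product of one factor from each block (7) and the logical $Z$ of the additional sink. Each block factor can be taken to be $Z$ on any of the first $\ell$ qubits of that block. All these operators commute with $X^{y_*}$.

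By Eq. (S5) and Proposition 2, majority decoding fails with probability at most

$$\exp(-n\beta^{2(\ell+m)}/2)+n(1-\beta^2)^{\ell/2}+\varepsilon , \tag{S16}$$

uniformly over Pauli channels of strength at most $q$.

Take $m$ large, then $\varepsilon$ small, and then $L$ large. Equations (S11) and (S14)–(S16) show that $\mathcal B$ is $q$-good and has $\kappa(\mathcal B)<0.6$.

### D. Strong dephasing and unitary rotations

Suppose that $\mathcal E$ is phase-covariant with $|\lambda|\le0.95$. Take $\mathrm{Sh}(\ell,n)$ with $n=\lceil1.05^\ell\rceil$. By Eq. (5), it is $1/100$-good for large $\ell$. By Proposition 1, $\kappa\le2n\,(0.95)^\ell\to0$.

For unitary rotations, take $n=2\lceil1.6^\ell\rceil$. Since $1.6\times0.6<1<1.6\times0.64$, the code is $1/10$-good, and hence $1/100$-good, for large $\ell$.

If $\ell\phi\in\pi/2+\pi\mathbb Z$, each block behaves as one qubit with $a=\gamma=0$ in Eq. (S8). Then $G^{\rm e}_\pm$ and $H^{\rm o}_\pm$ do not depend on the sign, while $G^{\rm o}_\pm$ and $H^{\rm e}_\pm$ change by an overall sign. As $n$ is even, Eq. (S4) vanishes and $\kappa=0$. These angles, taken over all large $\ell$, are dense. ∎

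## V. PROOF OF COROLLARY 2: LDPC CODES

Let $q=1/100$. The channels (3) with $p\ge\varepsilon$, together with their limit as $p\to\infty$, form a compact subset of $\mathcal O_q$. Finitely many of the open sets $\{\kappa(\mathcal B_j)<0.6\}$ cover it. By Eq. (8), we can therefore fix one code $\mathcal C_k$ that is $q$-good and has $\kappa\le1/100$ for all $p\ge\varepsilon$.

Encode each qubit of a planar surface code in this fixed code, and let the surface code grow. The resulting family is LDPC.

We use the path-counting bound of Ref. [1]. If every set of $r$ qubits is entirely flipped with probability at most $f^r$, where $f<1/36$, then minimum-weight matching succeeds with probability tending to one. Applied to both error types after the inner decoder, this shows that the family corrects Pauli noise of strength at most $q$. The two lower bounds on thresholds follow as in Corollary 1.

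Now fix $p\ge\varepsilon$, and let $\mathcal N=\mathcal N_{\mathcal C_k}$. By Uhlmann's theorem, $\kappa$ is the fidelity between the states that the complementary channel of $\mathcal N$ produces from $|0\rangle$ and $|1\rangle$. By the Fuchs–van de Graaf inequality and the Holevo–Helstrom theorem [18], some measurement distinguishes those states with both error probabilities at most $1/100$.

This measurement decomposes $\mathcal N=\Phi_0+\Phi_1$ into completely positive maps. Since $\mathcal N(Z\cdot Z)=\bar Z\mathcal N(\cdot)\bar Z$, we may replace each $\Phi_z$ by

$$\tfrac12\big[\Phi_z(\cdot)+\bar Z\,\Phi_z(Z\cdot Z)\,\bar Z\big].$$

The sum and the error probabilities are unchanged, and the effects $\Phi_z^\dagger(I)$ are now diagonal.

Apply this decomposition to every inner block. The outcome string $\mathbf z$ is distributed as a computational-basis readout of the surface code, followed by conditionally independent flips of probability at most $1/100$. Matching recovers the logical bit from $\mathbf z$ with probability tending to one. By Eq. (S1), the residual coherence of the full code is at most

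$$\sum_{\mathbf z}\sqrt{\Pr(\mathbf z\,|\,\bar0)\Pr(\mathbf z\,|\,\bar1)}\longrightarrow0 .$$

Equation (4) shows that recovery after syndrome measurement fails for every $p\ge\varepsilon$. ∎
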